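# Networks on Which Regular Nonlinear Inequalities Can Be Solved in a Bounded Number of Iterations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper considers systems of possibly nonconvex inequalities that are distributed over a known network and satisfy a uniform Lipschitz bound and a uniform constraint qualification. An iteration is one round of communication between neighbours, with no limit on message size or local computation. On a class of networks of bounded degree, all such systems can be solved exactly, in a number of iterations independent of their size, if and only if the class has Yu's Property A. For planar networks an explicit bound is given. It is optimal, even for linear inequalities, when the feasibility margin is small and the diameter is large.

## 1. INTRODUCTION

Mayne, Polak and Heunis [1] showed that a modified Newton method solves

$$g^j(x)\le 0,\qquad j=1,\dots,m,$$

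in finitely many iterations, provided that its iterates stay bounded. They assume only that the functions are continuously differentiable and that the gradients of the most active constraints are positive linearly independent. Related finite methods are given in [2, 3].

Each iteration in [1] solves linear programs in all the variables. In a large design problem, however, an inequality usually involves only a few neighbouring subsystems. It is then natural to count local iterations, or *rounds*, in which each subsystem communicates with its neighbours. We ask when the finite number of iterations can be made independent of the size of the system.

We use uniform versions of the hypotheses of [1]. The gradients and the initial violation are bounded by 1. Wherever the largest constraint value is at least $-\delta$, the most active constraints can be decreased together at rate $\sigma$. Algorithms are deterministic and may be designed for the given network. Message size and local computation are unrestricted. Under these assumptions we prove the following.

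- On a class of networks of bounded degree, a size-independent number of rounds suffices for every $\sigma$ and $\delta$ exactly when the class has Property A. If it does not, even linear inequalities need unboundedly many rounds (Theorem 2 and its corollary).
- On planar networks, and on every proper minor-closed class, $O(\sigma^{-1}\log(10/\sigma\delta))$ rounds suffice. Linear systems need this order when $\sigma\le 1/4$, $\delta\le\sigma^2/4$ and the diameter is large enough. In this range nonconvexity therefore costs only a constant factor. On arbitrary networks the dependence on size is at most polylogarithmic (Theorem 3).

The main tool is a localized error bound (Proposition 2). The constraint qualification mentions only the globally worst constraints. Nevertheless it implies that all violations can be removed by a correction that decays exponentially with distance from them.

A chain of subsystems shows how this is used. Cut the chain into long segments and let each segment satisfy its internal inequalities. The segments choose unrelated solutions, so violations remain at the cuts. Now move the cuts to the midpoints of the segments and repair the violations by decaying corrections. These are so small at the new cuts that the margin $\delta$ absorbs them. Two steps give an exact solution, whatever the length of the chain.

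For the obstruction, take a 3-regular graph with no short cycles. Seek a flow of at most one unit on each edge, with net outflow at least $1/2$ at each vertex. On any ball that is a tree, sending one unit outward along every edge satisfies these inequalities with room to spare. The whole system is infeasible, because the net outflows sum to zero. A local rule that solved all the feasible subsystems would also solve the whole system, so no such rule exists. We show that a weighted form of this example is the only obstruction.

The study of optimization with local information goes back at least to Papadimitriou and Yannakakis [4]. Averaging of local solutions has been used for covering and packing programs [5], for max-min linear programs on graphs of bounded growth [6], and for a class of convex programs [7]. The papers [5, 6] also give lower bounds on specially constructed graphs. Averaging is not valid for nonconvex constraints, and we use it only in Theorem 4.

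Exponential decay of sensitivity was proved in [8] near solutions that satisfy linear independence and second order conditions. An exponentially convergent decomposition method for convex problems is given in [9]. Proposition 2 is global and requires neither convexity, nor linear independence, nor uniqueness.

Property A is due to Yu [10]. Its linear programming dual was studied by Bell and Nagórko [11], and flows with positive divergence appear in Block and Weinberger [12]. Processing clusters one colour at a time is a standard distributed technique; see [13].

The algorithm is stated in §2. The upper and lower bounds are proved in §3, and §4 contains examples.

## 2. THE ALGORITHM

A *network* is a finite connected graph $G=(V,E)$ with $N\ge2$ vertices and distance $d$. We write $B(v,t)$ for the ball of radius $t$ about $v$, and $\Gamma(v)\triangleq B(v,1)$. Diameters of subsets are measured in $G$. The set of edges with exactly one end in $S\subset V$ is $\partial S$.

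Each vertex $v$ owns a block $x_v$ of the coordinates of $x\in R^n$ and holds finitely many of the functions $g^j$. Either collection may be empty. A function held by $v$ depends only on the blocks $x_u$ with $u\in\Gamma(v)$. Throughout, $\|\cdot\|$ is the maximum norm and $\sigma,\delta\in(0,1]$. Put

$$\psi(x)\triangleq\max_j g^j(x),\qquad I(x)\triangleq\{j \mid g^j(x)=\psi(x)\}. \tag{1}$$

The local and global *excesses* over the level $-\delta$ are

$$\phi_v(x)\triangleq\max\big(\{0\}\cup\{g^j(x)+\delta \mid v\text{ holds }g^j\}\big),\qquad \phi(x)\triangleq\max_v\phi_v(x). \tag{2}$$

Thus $x$ is feasible if and only if $\phi(x)\le\delta$.

An *algorithm with $t$ rounds* is a rule by which each vertex $v$ determines $x_v$ from the data held in $B(v,t)$. The rule may depend on $G$, $\sigma$ and $\delta$.

Let $\Pi_1,\dots,\Pi_K$ be partitions of $V$, whose parts we call *clusters*. The *seam* $Z_k$ is the set of vertices having a neighbour in a different cluster of $\Pi_k$. Define

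$$\Lambda\triangleq\min\Big\{\sum_{k=1}^{K-1}d(v_k,v_{k+1})\ \Big|\ v_1\in Z_1,\dots,v_K\in Z_K\Big\}, \tag{3}$$

with $\Lambda=\infty$ if some seam is empty. This is the least distance that a violation must travel in order to lie on every seam in turn.

Set $\eta\triangleq\delta(\sigma/5)^K$ and define weights by

$$H_1(v)\triangleq2,\qquad H_{k+1}(v)\triangleq\max\Big\{\eta,\ \frac5\sigma\max_{u\in Z_k}H_k(u)\exp\big(-\sigma d(u,v)/8\big)\Big\}, \tag{4}$$

where a maximum over an empty seam is zero. These weights do not depend on the inequalities.

**Algorithm to Determine a Feasible Point**

Parameters: $\sigma$, $\delta$, and partitions $\Pi_1,\dots,\Pi_K$.

Data: $x^0=0$.

Step 0: Set $k=1$.

Step 1: In each cluster $P$ of $\Pi_k$, find the lexicographically first vector $(p_v)_{v\in P}$ whose coordinates are integer multiples of $\eta$ and which satisfies

$$\|p_v\|\le 3H_k(v)/\sigma\quad(v\in P),\qquad \phi_v(x^{k-1}+p)\le\eta\quad(v\in P\setminus Z_k). \tag{5}$$

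Step 2: Set $x^k=x^{k-1}+p$.

Step 3: If $k=K$, stop. Otherwise increase $k$ by one and return to Step 1. □

If $v\in P\setminus Z_k$, then $\Gamma(v)\subset P$. The problems (5) for different clusters are therefore independent. Each is a finite search that uses only function values. If all clusters have diameter at most $r$, every member of a cluster can collect the data for (5) in $r$ rounds. The algorithm then uses at most $Kr$ rounds.

The existence of suitable partitions is governed by a linear program. A *fractional partition of diameter $r$* assigns weights $c_S\ge0$ to the nonempty sets $S\subset V$ of diameter at most $r$, so that $\sum_{S\ni v}c_S=1$ for every $v$. Let

$$\alpha_G(r)\triangleq\min_c\ \max_{e\in E}\sum_{S:\,e\in\partial S}c_S,\qquad R_G(\varepsilon)\triangleq\min\{r \mid \alpha_G(r)\le\varepsilon\}, \tag{6}$$

where $r$ ranges over the nonnegative integers. The function $\alpha_G$ is nonincreasing, is at most 2, and vanishes at the diameter of $G$.

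A class $\mathcal G$ of networks has *Property A* if $\sup_{G\in\mathcal G}R_G(\varepsilon)<\infty$ for every $\varepsilon>0$.

For bounded degree this is Yu's property, holding uniformly over the class. Its usual form [14] asks for probability measures $\xi_v$, supported within a bounded distance of $v$, with $\|\xi_u-\xi_v\|_1\le\varepsilon$ for adjacent $u,v$. The level sets $\{v\mid\xi_v(z)>s\}$, summed over $z$ and integrated over $s>0$, then form a fractional partition with the same bound. Conversely, choosing one point in each $S$ turns a fractional partition into such measures.

## 3. CONVERGENCE ANALYSIS

Our hypotheses are as follows.

**H1:** Each $g^j$ is continuously differentiable, $\|\nabla g^j(x)\|_1\le1$ for all $x$, and $\psi(0)\le1$.

**H2:** Whenever $\psi(x)\ge-\delta$, there is a $p$ with $\|p\|\le1$ and $\nabla g^j(x)\cdot p\le-\sigma$ for all $j\in I(x)$. □

For functions with bounded gradients, the constants in H1 are a choice of origin and units. By H1, every $\phi_v$ is 1-Lipschitz. By Gordan's theorem, H2 is a uniform form of the positive linear independence assumed in [1].

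One case of H2 will be needed later. Let $\sigma\le1/3$ and $b\triangleq\delta+3\sigma$. Suppose that the $g^j$ are convex and include the functions $\pm\zeta-1-b$ for every coordinate $\zeta$ of $x$. Suppose also that

$$\psi(\bar x)\le-b\quad\text{for some }\bar x\text{ with }\|\bar x\|\le1. \tag{7}$$

If $\psi(x)\ge-\delta$, then $s\triangleq\psi(x)+b\ge3\sigma$ and $\|x-\bar x\|\le s+2$. For $p=(\bar x-x)/(s+2)$ and $j\in I(x)$, convexity gives $\nabla g^j(x)\cdot p\le-s/(s+2)\le-\sigma$. So H2 holds.

We begin with a standard consequence of a lower bound on the slope; compare [15].

**Proposition 1**

Assume H1 and H2. For every $x$ and every $t>0$ there is a $y$ with $\|y-x\|\le t$ and $\phi(y)\le\max\{\phi(x)-\sigma t,0\}$.

*Proof*

Let $0<\sigma'<\sigma$, and let $y$ minimize $\phi(y)+\sigma'\|y-x\|$ over the ball $\|y-x\|\le t$. If $\phi(y)>0$ and $\|y-x\|<t$, a short step in the direction given by H2 decreases this objective. Hence either $\phi(y)=0$ or $\|y-x\|=t$. In the second case, comparison with $x$ gives $\phi(y)\le\phi(x)-\sigma't$. The minimum of $\phi$ over the ball is thus at most $\max\{\phi(x)-\sigma't,0\}$. Let $\sigma'$ increase to $\sigma$. □

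The step in Proposition 1 may move every variable, and it may worsen every constraint that is not most active. The next result removes both defects.

**Proposition 2**

Assume H1 and H2. Let $H:V\to[0,\infty)$ satisfy

$$H(u)\le\exp(\sigma/8)\,H(v)\quad\text{for all adjacent }u,v. \tag{8}$$

If $\phi_v(x)\le H(v)$ for all $v$, then there is a $y$ such that

$$\psi(y)\le-\delta,\qquad \|y_v-x_v\|\le3H(v)/\sigma\quad\text{for all }v. \tag{9}$$

*Proof*

Put $\theta=1-\sigma/4$ and choose $M_0>3\max H$. For $i\ge-1$ let

$$M_i=\theta^iM_0,\qquad U_i=\{v \mid H(v)\ge M_i/3\}.$$

The sets $U_i$ increase with $i$. We construct points $z^i$, $i\ge0$, such that

$$\phi(z^i)\le M_i,\qquad z^i_v=x_v\ \text{ for }v\notin U_{i-1}. \tag{10}$$

Take $z^0=x$. Given $z^i$, Proposition 1 supplies a point $\tilde z$ with $\|\tilde z-z^i\|\le M_i/4$ and $\phi(\tilde z)\le M_{i+1}$. Let $z^{i+1}$ agree with $\tilde z$ on $U_i$ and with $z^i$ elsewhere. The second part of (10) is preserved. To check the first part, fix a vertex $v$.

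(i) If $\Gamma(v)\subset U_i$, then $\phi_v(z^{i+1})=\phi_v(\tilde z)\le M_{i+1}$.

(ii) Otherwise some $u\in\Gamma(v)$ has $H(u)<M_i/3$. Every $u'\in\Gamma(v)$ is within distance 2 of $u$. Since $\exp(\sigma/4)\le1/\theta$, condition (8) gives $H(u')<M_{i-1}/3$. Hence $\Gamma(v)$ misses $U_{i-1}$, and $z^i$ agrees with $x$ on $\Gamma(v)$. Therefore

$$\phi_v(z^{i+1})\le H(v)+\frac{M_i}4\le\Big(\frac{\exp(1/8)}3+\frac14\Big)M_i<\frac34M_i\le M_{i+1}.$$

This proves (10) for all $i$.

Block $v$ moves at stage $i$ only if $M_i\le3H(v)$, and then by at most $M_i/4$. Its total movement is at most

$$\frac{3H(v)}{4(1-\theta)}=\frac{3H(v)}\sigma.$$

So $z^i$ converges to a point $y$ satisfying the second part of (9). By (10), $\phi(y)=0$. □

The following consequence is useful when a system is solved repeatedly after local changes. It holds on every network.

**Corollary**

Assume H1 and H2. Suppose that $\psi(x)\le1$ and that $\phi_v(x)=0$ outside a nonempty set $Z$. Then some feasible point agrees with $x$ at all vertices whose distance from $Z$ is at least $(8/\sigma)\ln(6/\sigma\delta)$.

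*Proof*

Apply Proposition 2 with $H(v)=2\exp(-\sigma d(v,Z)/8)$. At the stated vertices $\|y_v-x_v\|\le\delta$. Restoring those blocks to their values in $x$ raises $\psi$ by at most $\delta$. □

**Theorem 1**

Assume H1 and H2. Then Step 1 of the algorithm always has a solution. The point $x^K$ is feasible if

$$\Lambda\ge\frac8\sigma\Big(K\ln\frac5\sigma+\ln\frac2\delta\Big). \tag{11}$$

*Proof*

By (4) and the triangle inequality, every $H_k$ satisfies (8). We show by induction that

$$\phi_v(x^{k-1})\le H_k(v)\quad\text{for all }v. \tag{12}$$

For $k=1$ this holds because $\phi(0)\le1+\delta\le2$.

Suppose that (12) holds for some $k\le K$. Let $y$ be given by Proposition 2 for $x^{k-1}$ and $H_k$. Round each coordinate of $y-x^{k-1}$ toward zero, to a multiple of $\eta$. The resulting vector $\bar p$ satisfies the norm bounds in (5), and $\phi(x^{k-1}+\bar p)\le\eta$. Its restriction to any cluster therefore solves (5).

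Now let $p$ be the vector that the clusters actually choose. If $v\notin Z_k$, then $\phi_v(x^k)\le\eta\le H_{k+1}(v)$. If $v\in Z_k$, then by (5), (8) and (12),

$$\phi_v(x^k)\le H_k(v)+\frac{3\exp(1/8)}\sigma H_k(v)\le\frac5\sigma H_k(v)\le H_{k+1}(v).$$

This completes the induction.

Expanding the recursion (4) and using (3), we obtain

$$H_{K+1}(v)\le\max\big\{\eta(5/\sigma)^{K-1},\ 2(5/\sigma)^K\exp(-\sigma\Lambda/8)\big\}.$$

Under (11), both terms are at most $\delta$. Hence $\phi(x^K)\le\delta$. □

Condition (11) requires $\Lambda$ to exceed a large multiple of $K$. It is therefore not enough to take so many partitions that each vertex is far from one of the seams. The next proposition, proved in the Appendix, supplies what is needed.

**Proposition 3**

Let $G$ have maximum degree at most $D$, let $\rho\ge1$ be an integer, and suppose that

$$\alpha_G(r)\le\tfrac12(D+1)^{-3\rho-3}. \tag{13}$$

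Then there are $K=r+2$ partitions, with clusters of diameter at most $r$, for which $\Lambda>\rho K$. □

We turn to necessity. The linear program (6) produces a hard system on any given network.

**Proposition 4**

Suppose that an algorithm with $t$ rounds on $G$ solves every system of affine inequalities satisfying H1 and H2. Then $\alpha_G(2t+2)\le2\delta+6\sigma$.

*Proof*

Since $\alpha_G\le2$, we may assume $\sigma\le1/3$. Put $r=2t+2$ and $b=\delta+3\sigma$. By duality in (6), there are numbers $w_e\ge0$ and $\mu_v\in R$ such that

$$\sum_e w_e=1,\qquad\sum_v\mu_v=\alpha_G(r),\qquad\mu(S)\le w(\partial S)\ \text{ whenever }\operatorname{diam}S\le r. \tag{14}$$

Here $\mu(S)$ and $w(\partial S)$ denote sums.

Orient the edges. Give each edge $e$ a scalar variable $\zeta_e$, owned by its tail, and let $x=(\zeta_e)$. Define

$$W_v=w(\partial\{v\}),\qquad \operatorname{div}_v x=\sum_{e\text{ leaving }v}w_e\zeta_e-\sum_{e\text{ entering }v}w_e\zeta_e .$$

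Applying (14) to $\{v\}$ gives $\mu_v\le W_v$. When $W_v>0$, put

$$f^v(x)=\frac{\mu_v-\operatorname{div}_vx}{W_v}-b.$$

For $S\subset V$, let $\Sigma(S)$ be the following system. The owner of each $\zeta_e$ holds $\pm\zeta_e-1-b$, and each $v\in S$ with $W_v>0$ holds $f^v$. This system satisfies H1.

We claim that $\Sigma(S)$ satisfies H2 whenever $S$ is nonempty and has diameter at most $r$. Let $\lambda\ge0$ be supported in $S$, and put $S_s=\{v\mid\lambda_v>s\}$. For $s\ge0$ these are subsets of $S$, so (14) gives

$$\max_{\|x\|\le1}\sum_v\lambda_v\operatorname{div}_vx=\sum_{uv\in E}w_{uv}|\lambda_u-\lambda_v|=\int_0^\infty w(\partial S_s)\,ds\ge\int_0^\infty\mu(S_s)\,ds=\sum_v\lambda_v\mu_v .$$

By the minimax theorem, there is an $\bar x$ with $\|\bar x\|\le1$ and $\operatorname{div}_v\bar x\ge\mu_v$ for all $v\in S$. This point satisfies (7), which proves the claim.

Now apply the algorithm's rule to $\Sigma(V)$ and call the result $x^*$. Fix $v$ and let $S=B(v,t+1)$, a set of diameter at most $r$. Every $u\in\Gamma(v)$ sees the same data within distance $t$ in $\Sigma(V)$ as in $\Sigma(S)$. In particular, $x^*$ is well defined. The algorithm solves $\Sigma(S)$, and $f^v$ depends only on blocks in $\Gamma(v)$. Hence $f^v(x^*)\le0$ whenever $W_v>0$.

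Finally, the divergences sum to zero and $\sum_vW_v=2$. If $W_v=0$, then $\operatorname{div}_v$ vanishes and $\mu_v\le0$. Therefore

$$0\ge\sum_{W_v>0}W_vf^v(x^*)=\sum_{W_v>0}\mu_v-2b\ge\alpha_G(r)-2b.\qquad\square$$

Let $T_G(\sigma,\delta)$ be the least number of rounds of an algorithm that solves all systems on $G$ satisfying H1 and H2. Let $T^{\rm lin}_G(\sigma,\delta)$ be the corresponding number for affine systems. The main result follows.

**Theorem 2**

Let $G$ have maximum degree at most $D$. Put

$$\rho=\Big\lceil\frac8\sigma\ln\frac{10}{\sigma\delta}\Big\rceil,\qquad\varepsilon=\tfrac12(D+1)^{-3\rho-3}.$$

Then

$$\tfrac12R_G(2\delta+6\sigma)-1\ \le\ T_G^{\rm lin}(\sigma,\delta)\ \le\ T_G(\sigma,\delta)\ \le\ \big(R_G(\varepsilon)+1\big)^2. \tag{15}$$

*Proof*

The first inequality is Proposition 4, and the second is immediate. For the third, apply Proposition 3 with $r=R_G(\varepsilon)$. The inequality $\Lambda>\rho K$ implies (11). By Theorem 1, the algorithm finds a feasible point in at most $Kr=r(r+2)$ rounds. □

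**Corollary**

For a class $\mathcal G$ of networks of bounded degree, the following are equivalent.

(a) $\mathcal G$ has Property A.

(b) $\sup_{G\in\mathcal G}T_G(\sigma,\delta)<\infty$ for all $\sigma,\delta\in(0,1]$.

(c) $\sup_{G\in\mathcal G}T^{\rm lin}_G(\sigma,\delta)<\infty$ for all $\sigma,\delta\in(0,1]$.

Suppose that these hold, that $\sigma$ and $\delta$ are fixed, and that each vertex has boundedly many variables and functions. Then every system satisfying H1 and H2 can be solved with $O(N)$ evaluations of individual functions.

*Proof*

The upper bound in (15) shows that (a) implies (b), and (b) implies (c). The lower bound gives $R_G(8\sigma)\le2T^{\rm lin}_G(\sigma,\sigma)+2$, so (c) implies (a). For the last assertion, the cluster sizes, $K$, $1/\eta$ and the weights $H_k$ are all bounded independently of $G$. So each search in Step 1 has bounded size. □

The constant $\varepsilon$ in Theorem 2 is very small. Much better bounds follow when the network has a good colouring. Define the *$s$-components* of a set $X\subset V$ by joining points of $X$ whose distance in $G$ is at most $s$. We use two known results.

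- For every proper minor-closed class there is a constant $c$ with the following property. For each graph in the class and each $s\ge1$, the vertices can be coloured with three colours so that every $s$-component of a colour class has diameter at most $cs$ [16, 17].
- Every graph with $N$ vertices can be coloured with $O(\log N)$ colours so that the connected components of each colour class have diameter $O(\log N)$ [18]. Applied to the $s$-th power of $G$, this gives $s$-components of diameter $O(s\log N)$.

**Theorem 3**

(a) For every proper minor-closed class there is a constant $C$ such that each network $G$ in the class satisfies

$$T_G(\sigma,\delta)\le\frac C\sigma\ln\frac{10}{\sigma\delta}.$$

(b) There is an absolute constant $C'$ such that every network satisfies

$$T_G(\sigma,\delta)\le\frac{C'}\sigma(\ln N)^3\ln\frac{10}{\sigma\delta}.$$

(c) If $\sigma\le1/4$ and $\delta\le\sigma^2/4$, then every network satisfies

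$$T_G^{\rm lin}(\sigma,\delta)\ge\min\Big\{\operatorname{diam}G,\ \Big\lfloor\frac1{8\sigma}\ln\frac1\delta\Big\rfloor\Big\}.$$

*Proof*

(a), (b) Let $K$ be the bound on the number of colours, and let $t$ be the right side of (11), rounded up. Take a colouring whose $2t$-components have diameter at most $r_0$.

The $t$-neighbourhoods of the $2t$-components of colour $k$ are disjoint. Let $\Pi_k$ consist of these neighbourhoods, with the remaining vertices as singletons. Its clusters have diameter at most $r_0+2t$, and every vertex of colour $k$ is at distance at least $t$ from $Z_k$.

In any sequence admitted in (3), the vertex $v_1$ has some colour $k$, so $d(v_1,v_k)\ge t$. Hence $\Lambda\ge t$, and Theorem 1 gives $T_G\le K(r_0+2t)$. For (a), take $K=3$ and $r_0=2ct$. For (b), take $K=O(\log N)$ and $r_0=O(t\log N)$.

(c) Let $L$ be the stated minimum; we may assume $L\ge1$. Choose a shortest path $v_0,\dots,v_L$ and give $v_i$ one variable $\zeta_i$. Put $\theta=1-2\sigma$. For $s\in\{-1,1\}$ define

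$$q_0(x)=\zeta_0-s,\qquad q_i(x)=\tfrac12(\zeta_i-\theta\zeta_{i-1})\quad(1\le i\le L).$$

Let $v_i$ hold the two functions $\pm q_i-2\delta$. Then H1 holds, and all the $q_i$ vanish at the point $\bar x$ with coordinates $s\theta^i$.

Write $Q=\max_i|q_i(x)|=\psi(x)+2\delta$. Since $\theta Q/\sigma+2Q=Q/\sigma$, induction on $i$ gives

$$\|x-\bar x\|\le Q/\sigma. \tag{16}$$

If $\psi(x)\ge-\delta$, then $Q>0$, and H2 holds with $p=\sigma(\bar x-x)/Q$.

By (16), every feasible point has $|\zeta_L-s\theta^L|\le2\delta/\sigma$. On the other hand,

$$\theta^L>\exp(-4\sigma L)\ge\sqrt\delta\ge2\delta/\sigma .$$

So $\zeta_L$ must have the sign of $s$. Only the data at $v_0$ depend on $s$, and hence at least $L$ rounds are needed. □

The results so far require no bound on the variation of the gradients. When such a bound is available, the search in Step 1 can be replaced by linear programs. We restrict the first order program of [1] to small sets and average the solutions, in the manner of [5, 7].

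**Theorem 4**

Assume H1 and H2. Suppose that, for a known $h\in(0,\infty]$ and all $j$,

$$\|\nabla g^j(x)-\nabla g^j(y)\|_1\le\sigma/4\quad\text{whenever }\|x-y\|\le h.$$

Then, on any network, a feasible point can be found, solving only linear programs, in at most

$$\big(R_G(\sigma/4)+1\big)\Big(\Big\lceil\frac4{\sigma h}\Big\rceil+\Big\lceil4\ln\frac2\delta\Big\rceil\Big) \tag{17}$$

rounds.

*Proof*

Let $c$ be an optimal fractional partition of diameter $r=R_G(\sigma/4)$. We maintain a point $x$ and a number $a\ge\phi(x)$, starting from $x=0$ and $a=1+\delta$.

Put $t=\min\{h,a/\sigma\}$. For each $S$ with $c_S>0$, choose $p^S$ by a fixed rule to minimize

$$\max\{g^j(x)+\nabla g^j(x)\cdot p \mid g^j\text{ is held in }S\}$$

over $\|p\|\le t$. Coordinates that do not occur are set to zero. Linearization errors on this ball are at most $\sigma t/4$. By Proposition 1, the minimum is therefore at most $a-\delta-3\sigma t/4$.

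Each vertex $u$ now takes the step $p_u=\sum_{S\ni u}c_Sp^S_u$. This uses $r+1$ rounds, and $\|p\|\le t$.

Let $v$ hold $g^j$, and put $\bar p=\sum_{S\ni v}c_Sp^S$. This is a convex combination, so the linearization of $g^j$ at the step $\bar p$ is at most $a-\delta-3\sigma t/4$. By (6), $\|p_u-\bar p_u\|\le\sigma t/4$ for every $u\in\Gamma(v)$. Adding this error and one linearization error gives

$$g^j(x+p)\le a-\delta-\sigma t/4.$$

We may thus replace $x$ by $x+p$ and $a$ by $a-\sigma t/4$.

Each such step either subtracts $\sigma h/4$ from $a$ or multiplies $a$ by $3/4$. The point is feasible once $a\le\delta$, which gives (17). □

For affine systems we may take $h=\infty$. Proposition 4 and Theorem 4 then show that every network, whatever its degrees, satisfies

$$\tfrac12R_G(8\sigma)-1\le T^{\rm lin}_G(\sigma,\delta)\le\big(R_G(\sigma/4)+1\big)\lceil4\ln(2/\delta)\rceil\qquad\text{for }\delta\le\sigma.$$

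## 4. EXAMPLES

**Example 1**

Let $g$ satisfy H1 and H2, for instance through (7). Let $\Phi$ be a continuously differentiable map acting separately on each block, with $\Phi(0)=0$, $\|\Phi'\|\le1$ and $\|(\Phi')^{-1}\|\le\kappa$. Then $g\circ\Phi$ satisfies H1 and H2 with $\sigma/\kappa$ in place of $\sigma$: use the direction $(\Phi')^{-1}p/\kappa$. Such systems are generally nonconvex, and their gradients can oscillate arbitrarily fast. The upper bounds of Theorems 2 and 3 are unaffected by the oscillation.

**Example 2**

Inequalities coupling consecutive stages of a discrete-time system are distributed over a path. Let $t$ be the right side of (11) for $K=2$, rounded up. Cut the path into segments of $2t+2$ vertices, and obtain a second partition by shifting the cuts by $t+1$. Then $\Lambda\ge t$. Under H1 and H2, two steps of the algorithm give a feasible point for any horizon.

**Example 3**

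Let $G$ be a rectangular grid in $q$ dimensions. Average the $s^q$ translates of the partition into cubes with $s$ vertices on a side. This gives $\alpha_G(q(s-1))\le2/s$, so grids of fixed dimension have Property A. Planar meshes are covered by Theorem 3(a), even when they are irregular and their degrees are unbounded.

**Example 4**

Let $G$ have maximum degree at most $D$, and suppose that $|\partial S|\ge\kappa|S|$ whenever $|S|\le N/2$. If $(D+1)^r\le N/2$, every fractional partition of diameter $r$ has

$$\sum_Sc_S|\partial S|\ge\kappa\sum_Sc_S|S|=\kappa N.$$

Hence $\alpha_G(r)\ge2\kappa/D$. Fix $D$, $\kappa$, $\sigma$ and $\delta$ with $\delta+3\sigma<\kappa/D$. By Proposition 4, linear inequalities on such expanders need $\Omega(\log N)$ rounds. By Theorem 3(b), $O(\log^3N)$ rounds suffice for all systems satisfying H1 and H2.

## APPENDIX

**Proof of Proposition 3**

We use the symmetric Lovász Local Lemma [20] in the following form. Suppose that each of finitely many events has probability at most $p$. Suppose also that each is mutually independent of all the events outside a set of at most $M$ events, itself included. If $3pM\le1$, then with positive probability none of the events occurs.

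Write $\alpha=\alpha_G(r)$, and let $c$ be an optimal fractional partition. We round it in the manner of [19]. Give each set $S$ with $c_S>0$ an independent exponential clock of rate $c_S$. Assign each vertex to the first set containing it whose clock rings. Vertices assigned to the same set form a cluster, which has diameter at most $r$.

Adjacent vertices $u,v$ are separated only if the first set to ring, among those meeting $\{u,v\}$, contains just one of them. Such sets have total rate at most $\alpha$. The sets meeting $\{u,v\}$ have total rate at least 1. So $u$ and $v$ are separated with probability at most $\alpha$, and a given vertex lies on the seam with probability at most $D\alpha$.

Draw $K=r+2$ such partitions independently. Let $A_v$ be the event that there are vertices $v_1=v,v_2,\dots,v_K$ with

$$v_k\in Z_k\ \text{ for all }k,\qquad\sum_{k=1}^{K-1}d(v_k,v_{k+1})\le\rho K. \tag{18}$$

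We count the sequences that start at $v$ and satisfy the length bound in (18). Join consecutive vertices by shortest paths. Record each step by one of $D$ symbols, and record the arrival at each of $v_2,\dots,v_K$ by one further symbol. Pad the word with this last symbol to length $(\rho+1)K$. The word determines the sequence, so there are at most $(D+1)^{(\rho+1)K}$ sequences. Since the partitions are independent,

$$\Pr(A_v)\le p\triangleq\big((D+1)^{\rho+2}\alpha\big)^K.$$

The event $A_v$ is determined by the clocks of the sets that meet $B(v,\rho K+1)$. A set of diameter at most $r$ can meet both this ball and $B(u,\rho K+1)$ only if

$$d(u,v)\le2\rho K+2+r=(2\rho+1)K.$$

We may therefore take $M=(D+1)^{(2\rho+1)K}$. By (13), and since $K\ge2$,

$$3pM=3\big((D+1)^{3\rho+3}\alpha\big)^K\le3\cdot2^{-K}<1.$$

Hence there is a choice of partitions for which no $A_v$ occurs. For this choice, $\Lambda>\rho K$. □
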